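# HIERARCHICAL IDENTIFIABILITY FROM RECONSTRUCTION ALONE

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical autoencoders with additive layers have been observed to recover intermediate latent variables when trained only to reconstruct. Existing theory does not explain this. It needs Gaussian innovations, widths that more than double at every layer, a correctly specified architecture, and conditions linking the learned model to the unobserved truth. We prove that, for generic smooth features, exact reconstruction suffices. Every smooth additive decoder, of any depth and width, must locally contain every true latent variable, provided its code dimension is below an explicit threshold. This threshold is sharp for each layer. The decoder cannot be shallower than the true hierarchy. With the true depth and source dimensions, it contains each intermediate layer up to coordinate-wise affine maps, however wide it is. No distributional assumption or width growth is needed, and the results extend to arbitrary interactions within blocks of variables. For locally invertible hierarchies, where reconstruction is uninformative, matching the data density with a factorized prior gives the same conclusions.

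## 1 Introduction

A representation is identifiable when every model that explains the data must use it. For hierarchical models this is a demanding requirement: an invertible map can be inserted between two layers, and a learner may also merge layers, split them, or spread one variable over many units.

Anonymous (2026), whose framework we call HIRL, showed that additive transitions can remove the first of these ambiguities. Their theorem concerns locally invertible transitions with Gaussian innovations. It forces an observation dimension exponential in the depth and gives the learner the true architecture. It also assumes that the learned innovations are centered given the *true* states, and imposes a rank condition involving both models.

Their experiments suggest that more is true. Latent recovery succeeds with fewer innovations than the theorem requires, with a plain reconstruction loss, and with moderately over-specified dimensions. We therefore ask: **which latent variables must an autoencoder compute in order to reconstruct hierarchical data?**

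We answer this question for generic smooth features. The answer is governed by the *slack* of each transition, which is the number of dimensions available to its output minus the number that the data occupy. One dimension of slack is enough. For example, take a generic deterministic hierarchy with widths $(2,1000,1000,3)$. Its data form a surface in $\mathbb R^3$. Any smooth additive decoder with a two-dimensional code that reproduces a small patch of this surface must compute all 2002 latent variables, each in a unit of its own.

We make three contributions. First, we identify the latent variables and the minimal depth against learners of arbitrary size. The result includes block-wise interactions, a case that HIRL leaves open. Second, we determine exactly how far the code may be over-specified before a given layer is lost. Third, we treat zero slack, the regime of the HIRL theorem, without conditions linking the learned model to the true states.

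## 2 Background

**Flat generative models.** Nonlinear latent-variable models are not identifiable in general (Hyvärinen & Pajunen, 1999). Positive results use, for example, auxiliary variables (Khemakhem et al., 2020) or mixture priors with piecewise-affine decoders (Kivva et al., 2022; Wu, 2026).

**Generator-side constraints.** Lachapelle et al. (2023) and Brady et al. (2025) obtain identifiability from exact reconstruction for one latent layer of known dimension. For scalar additive latents, the sufficient-nonlinearity condition of the former needs twice as many observed as latent coordinates. The image of one scalar additive layer is classically called a translation manifold, and uniqueness for hypersurfaces is the subject of the Lie–Wirtinger theorem (Little, 1983).

**Hierarchical generative models.** HIRL is the closest earlier work, and we follow its backward induction and its projection along innovations. Other results for latent hierarchies use sparse graphs with pure children (Kong et al., 2023; Feldman & Gu, 2026).

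**Networks with observed inputs.** Recovery of a network from its input–output function has been studied for sigmoidal, polynomial and ReLU activations (Fefferman, 1994; Vlačić & Bölcskei, 2021; Usevich et al., 2025; Grillo & Montúfar, 2026). A deterministic additive hierarchy is a Kolmogorov–Arnold network. Recent uniqueness theorems for these networks treat one hidden layer and competitors that are no wider (arXiv:2612.09318; arXiv:2612.38050). In our setting the inputs are unobserved, and the competitor chooses its own activations, depth and widths.

**Origins of the method.** We linearize a superposition with respect to one of its functions, in the spirit of Vitushkin & Henkin (1967). We remove unknown functions by Abel's elimination method (see Pereira & Pirio, 2015). Exploiting algebraic independence through field derivations is standard in functional transcendence (Ax, 1971). Filom et al. (2020) study differential constraints on the functions computed by a given architecture.

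**Notation.** Smooth means $C^\infty$, and $J_f$ is the Jacobian of a map $f$. All true and learned variables are regarded as functions of the true source vector $s$, and $Dy$ is the Jacobian of $y$ with respect to $s$. We say that $y$ *determines* $z$ if $z=g(y)$ for a smooth $g$. If $g$ is a diffeomorphism, $y$ is a *copy* of $z$. An index set used as a subscript selects coordinates or rows.

## 3 Model definition

### 3.1 Stochastic hierarchy with innovations

The states are $z^0,\dots,z^L=x$, with $z^\ell\in\mathbb R^{d_\ell}$. The innovations are $\epsilon^\ell\in\mathbb R^{q_\ell}$, where $q_\ell=0$ is allowed. Put
$$s=(z^0,\epsilon^0,\dots,\epsilon^{L-1}),\qquad n_\ell=d_0+q_0+\dots+q_{\ell-1},\qquad n=n_L.$$
The source $s$ ranges over an open set $\Omega\subset\mathbb R^n$, which may be arbitrarily small.

**Assumption 1 (Block-additive transitions).** *For $0\le\ell<L$,*
$$z^{\ell+1}=A^\ell r^\ell(z^\ell)+B^\ell\epsilon^\ell,\qquad r^\ell(z^\ell)=\sum_{u\in\mathcal U^\ell}r_u(z_u).\tag{1}$$
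*The blocks $u\in\mathcal U^\ell$ are sets of coordinates covering layer $\ell$. The features $r_u$ are smooth and vector-valued, and $B^\ell$ has full column rank. The slack*
$$\kappa_\ell=\operatorname{rank}[A^\ell\ \ B^\ell]-n_{\ell+1}\tag{2}$$
*is nonnegative.*

Singleton blocks give the HIRL transition. We allow $A^\ell=I$, in which case $\kappa_\ell=d_{\ell+1}-n_{\ell+1}$.

**Assumption 2 (Genericity of order $N\le\infty$).** *Let $\mathbb K$ be the field generated by the entries of all $A^\ell$ and $B^\ell$. Call $s_0$ generic if the partial derivatives of orders $1$ through $N$ of all components of all $r_u$, evaluated at $z_u(s_0)$, are algebraically independent over $\mathbb K$. Generic points are dense in $\Omega$.*

This holds almost surely, with $N=\infty$, after an arbitrarily small Gaussian-process perturbation of any smooth features (Appendix A).

**Assumption 3 (Distinct blocks).** *Every latent layer is partitioned into at least two blocks of a common size $k$. For $\ell\le L-2$, with $v$ ranging over $\mathcal U^{\ell+1}$:*

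*(i) symmetric matrices $S_v$ satisfy $\sum_v(A^\ell_v)^\top S_vA^\ell_v=0$ only if all $S_v=0$;*

*(ii) no nonzero vector of $\operatorname{Im}B^\ell$ is supported on a single block.*

Condition (i) is automatic for $A^\ell=I$, and (ii) is automatic for deterministic transitions.

### 3.2 Learned hierarchy

**Assumption 4 (Exact reconstruction).** *A smooth encoder maps $x$ to a code $\hat s=(\hat z^0,\hat\epsilon^0,\dots,\hat\epsilon^{\hat L-1})$. The decoder computes*
$$\hat z^{j+1}=\hat\mu^j(\hat z^j)+\hat B^j\hat\epsilon^j,\qquad \hat\mu^j(\hat z^j)=\sum_{\hat u\in\hat{\mathcal U}^j}\hat\mu_{\hat u}(\hat z_{\hat u}),\tag{3}$$
*with smooth $\hat\mu_{\hat u}$, and $\hat z^{\hat L}=x$ for every $s\in\Omega$.*

The learned depth $\hat L\ge1$, widths, matrices and functions are arbitrary. They need not be generic and may be chosen with knowledge of the true model. The *excess* of the code is $e=\dim\hat s-n$.

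In all theorems, $N$ is required to exceed a finite bound that depends only on the depths and dimensions of the two models. Taking $N=\infty$ covers all learned architectures at once.

## 4 Hierarchical identifiability

We say that a conclusion holds *locally* if it holds near every point of a dense open subset of $\Omega$.

**Theorem 1 (Hierarchical identifiability).** *Let Assumptions 1–4 hold, and let each learned latent layer be partitioned into blocks of size at most $k$. If $e<\min_\ell\kappa_\ell$, then locally:*

*(a) Every true latent block has its own copy among the learned blocks.*

*(b) $\hat L\ge L$.*

*(c) Suppose that $\hat L=L$ and that the learned root and innovations have the true dimensions. Then, whatever the intermediate learned widths,*
$$\hat z^0=P\,h^0(z^0),\qquad \hat z^\ell_{\mathcal S_\ell}=H^\ell z^\ell+c^\ell\quad(1\le\ell<L),\tag{4}$$
$$\hat\epsilon^\ell=R^\ell\epsilon^\ell+b^\ell(z^\ell)\quad(0\le\ell<L).$$
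*Here $P$ is a permutation, $h^0$ is a block-wise diffeomorphism, and $\mathcal S_\ell$ is a list of distinct coordinates. The matrices $H^\ell$ are invertible and block-diagonal, the $R^\ell$ are invertible, and the $b^\ell$ are smooth.*

Appendix B contains the proof. For $k=1$ and matched widths, (4) is the state identifiability of HIRL. The shift $b^\ell$ is unavoidable, because an additive function can be moved between the innovation and the mean without affecting reconstruction. If all maps are real-analytic and $\Omega$ is connected, the affine identities extend to all of $\Omega$.

**Proof overview.** We would like to perturb one true feature by an arbitrary function $\psi(z_u)$ and ask how the learner responds. We are given only one exact learner, so there is no family to differentiate. Genericity supplies a substitute: a derivation of the field $\mathbb R$ can move the true Taylor coefficients in any direction, and it preserves every algebraic relation between true and learned coefficients.

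Slack lets us project out the resulting change of the code. What remains expresses $\psi(z_u)$, for every $\psi$, as a combination of functions of learned blocks with fixed coefficients. Differential elimination shows that this is impossible unless some learned block determines $z_u$. A pass from the observations to the root proves (a) and (b). A second pass in the opposite direction proves (c).

### 4.1 Partial identifiability

The first pass needs no restriction on the blocks of either model. They may overlap and have any sizes.

**Theorem 2 (Sharp threshold for each layer).** *Let Assumptions 1 and 2 hold, and fix $\ell<L$.*

*(a) If a learned model satisfies Assumption 4 and*
$$e<\min_{j\ge\ell}\kappa_j,\tag{5}$$
*then, locally, every block of $z^\ell$ is determined by a single learned block.*

*(b) Let Assumption 3 hold, and let the integer $e$ violate (5). Near every generic point there is an exactly reconstructing model, with excess $e$ and blocks of size at most $k$, in which no learned block determines any block of $z^\ell$.*

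Appendix C contains the proof. As the code grows, layers cease to be identified in order, starting from the root.

### 4.2 Identifiability without slack

Local invertibility, as assumed in HIRL, makes every slack zero. Reconstruction then identifies no layer, by Theorem 2(b). The data density can take the place of the missing dimension.

**Theorem 3 (Density matching).** *In Theorem 1, replace the condition on $e$ by $e=0$ and*
$$\rho(s)=\hat\rho(\hat s)\,|\det D\hat s|\quad\text{on }\Omega.\tag{6}$$
*Here $\rho$ is positive and smooth. The function $\hat\rho$ is a product of positive smooth functions of single learned root blocks and a nondegenerate Gaussian density of the learned innovations. In Assumption 2, adjoin the derivatives of $\log\rho$ at $s_0$ to $\mathbb K$. Then (a)–(c) hold locally, whatever the slacks.*

Appendix D contains the proof. Equation (6) is the change-of-variables formula when the generator is injective, the source has density $\rho$, and the code has density $\hat\rho$. A standard Gaussian prior is a special case.

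### 4.3 Examples of admissible and degenerate models

Take scalar blocks, $A^\ell=I$, no innovations, and $d_0\ge2$. Theorem 1 applies with $e=0$ exactly when all later widths exceed $d_0$. Thus width $d_0+1$ suffices at every depth. For blocks of size $k$, the widths $(2k,3k,\dots,3k,2k+1)$ suffice.

The order of genericity must grow with the learner. Polynomial features give a polynomial generator, which is a sum of univariate polynomials of linear forms in $s$. A sufficiently wide decoder of depth two therefore reproduces it, whatever the true depth.

Smoothness of the learner cannot be weakened to continuity. By Kolmogorov (1957), every continuous map on a cube is a composition of two continuous additive layers.

## 5 Relation to the HIRL experiments

We report no new experiments, but the thresholds can be evaluated for the default synthetic architecture of HIRL. It has widths $(10,30,90,270)$, feature dimensions $(20,60,180)$ and innovation dimensions $(3,9,27)$. Hence $n=49$, and for generic features and mixing matrices we obtain:

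| Layer | Slack $\kappa_\ell$ | Largest code dimension that forces recovery |
|---|---|---|
| $z^0$ | 10 | 58 |
| $z^1$ | 47 | 95 |
| $z^2$ | 158 | 206 |

Anonymous (2026) report much worse recovery with the innovation dimensions that their theorem requires. Those dimensions have zero slack, so the observation agrees with Theorem 2. Our theorems do not literally cover these runs, which use one tanh per edge and reconstruct only approximately.

## 6 Discussion and conclusion

**Implications.** The shape of the data manifold records the computation that produced it. Extra decoder width and depth cannot hide the true variables, whereas extra code dimensions can. Interactions within blocks leave only block-affine ambiguity at intermediate layers.

**Limitations and future directions.** The results are generic and local, so they do not formally contain the HIRL theorem. That theorem also allows a dependent learned root, which Theorem 3 does not. We give no rates for approximate reconstruction and do not treat negative slack, which includes full-rank observation noise. The order $N$ produced by the proof is very large.

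**Conclusion.** For generic additive hierarchies, exact reconstruction forces a layer to be recovered precisely when the excess of the code is smaller than every slack between that layer and the data.

## A Interpretation of assumptions

Nonnegative slack is the dimension count needed for the data to retain all sources. Assumption 3(i) excludes quadratic relations among the blocks' mixing rows, such as duplicated units. Assumption 3(ii) excludes an innovation private to one block. Assumption 2 is an almost-sure property, as the next lemma shows.

**Lemma 1 (Random features are generic).** *Fix the matrices and, for Theorem 3, the density $\rho$. Draw the components of the features independently. Suppose that, at every fixed point and for every finite $m\le N$, the derivatives of orders $1$ through $m$ of each component have a joint density. Then Assumption 2 holds almost surely.*

*Proof.* Fix a rational $s_0$ and a finite $m\le N$. Given the lower layers, the points at which the features of a layer are evaluated are fixed. By induction over layers, all derivatives up to order $m$ have a joint density. A nonzero polynomial therefore vanishes on them with probability zero. The field $\mathbb K$ is countable, so a countable union over polynomials, $m$ and $s_0$ finishes the proof. ∎

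For $N=\infty$, the lemma applies to any smooth function plus a nonzero multiple of a squared-exponential Gaussian process. Indeed, the spectral density is positive, so every nontrivial combination of derivatives has positive variance. For finite $N$, it applies to polynomials of degree at least $N$ whose coefficients have a joint density.

## B Proof of Theorem 1

Ranks of smooth maps are locally constant on a dense open set. Hence every nonempty open subset of $\Omega$ contains a ball $U$ on which the ranks in Lemma 2 below hold and, by the constant rank theorem, the following dichotomy holds. For each true block $u$ and each true or learned block $y$, either

- $y$ determines $z_u$, or
- some smooth vector field $X$ has $Xy=0$ and $Xz_u$ nowhere zero.

In the second case we say that $y$ *misses* $u$. It suffices to prove each conclusion on some smaller ball, and we shrink $U$ when needed. Appendices C and D use the same convention.

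*Proof of Theorem 1.* By Lemma 2, $Dz_u$ has rank $k$. A learned block of size at most $k$ that determines $z_u$ is therefore a copy of it. By the same lemma, distinct true blocks miss each other, a copy of one misses all the others, and copies of distinct blocks are disjoint.

Put $t_L=\hat L$. For $\ell<L$, let $t_\ell$ be the least $t$ such that every block of $z^\ell$ has a copy in learned layers $0,\dots,t$. Apply Proposition 1 for $\ell=L-1,\dots,0$, with $t=t_{\ell+1}$. Copies of blocks of $z^{\ell+1}$ miss all blocks of $z^\ell$. So each $t_\ell$ exists, and
$$0\le t_0<t_1<\dots<t_L=\hat L.\tag{7}$$
This proves (a) and (b).

In the setting of (c), (7) gives $t_\ell=\ell$. The copies of the true root blocks fill the learned root, so $\hat z^0=Ph^0(z^0)$. After reparameterizing the learned root block-wise, we may assume $\hat z^0=z^0$.

Call layer $\ell$ *aligned* if $\hat z^\ell_{\mathcal S_\ell}=H^\ell z^\ell+c^\ell$ as in (4), and no block of $z^\ell$ has a copy in a learned layer below $\ell$. Layer $0$ is aligned. By Proposition 2, all latent layers are aligned and $z^\ell$ determines $\hat z^\ell$. This proves (4).

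For the innovations, write $\mathcal S=\mathcal S_{\ell+1}$, using the identity correspondence when $\ell+1=L$. Then
$$H^{\ell+1}\big(A^\ell r^\ell(z^\ell)+B^\ell\epsilon^\ell\big)+c^{\ell+1}=\hat\mu^\ell_{\mathcal S}(\hat z^\ell)+\hat B^\ell_{\mathcal S}\hat\epsilon^\ell.$$
Differentiating in $\epsilon^\ell$ gives $H^{\ell+1}B^\ell=\hat B^\ell_{\mathcal S}\,\partial\hat\epsilon^\ell/\partial\epsilon^\ell$. The left side has rank $q_\ell$. Hence $\hat B^\ell_{\mathcal S}$ is injective, and the last factor is a constant invertible matrix $R^\ell$. Solving the displayed identity for $\hat\epsilon^\ell$ completes the proof. ∎

**Lemma 2 (General position).** *Near each generic point, $Dz^\ell$ has rank $n_\ell$ for every $\ell$. Under Assumption 3, $D(z_u,z_v)$ also has rank $2k$ for any distinct latent blocks $u,v$.*

*Proof.* The stated ranks are the largest possible, so it suffices to establish them at the generic point. The relevant minors are polynomials over $\mathbb K$ in the first derivatives of the features. By algebraic independence, it suffices to attain each rank for some choice of the matrices $J_{r^\ell}$.

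Omitting zero columns,
$$Dz^{\ell+1}=[\,A^\ell J_{r^\ell}Dz^\ell\ \ \ B^\ell\,].$$
If $Dz^\ell$ is injective, then $J_{r^\ell}Dz^\ell$ can be any matrix of its size. As $\kappa_\ell\ge0$, we can make $Dz^{\ell+1}$ injective.

The second claim is clear for two root blocks. For distinct $u,v$ in layer $\ell+1$, the rows of $A^\ell_u$ and $A^\ell_v$ are jointly independent. Otherwise $\xi^\top A^\ell_u=\eta^\top A^\ell_v$ nontrivially, and $S_u=\xi\xi^\top$, $S_v=-\eta\eta^\top$ contradict Assumption 3(i). So the first $n_\ell\ge2k$ columns of $D(z_u,z_v)$ can be chosen freely.

If $v$ lies in layer $\ell+1$ and $u$ lies lower, then $Dz_u$ has rank $k$ by the case just treated, and it is supported on the first $n_\ell$ columns. Those columns of $Dz_v$ can again be chosen freely. ∎

**Formal perturbations.** A derivation of $\mathbb R$ is an additive map $\delta:\mathbb R\to\mathbb R$ with $\delta(bc)=b\,\delta c+c\,\delta b$. We use the following standard fact (Lang, 2002, Chapter VIII, §5). Given real numbers that are algebraically independent over a subfield $\mathbb K$, there is a derivation that vanishes on $\mathbb K$ and takes arbitrarily prescribed real values on them.

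Fix a block $u$ in layer $\ell$ and a component $a$ of $r_u$. For every generic $s_0\in U$, and every polynomial $\psi$ of degree at most $N$ vanishing at $z_u(s_0)$, choose a derivation $\delta$ such that:

- $\delta$ sends the Taylor coefficients of orders $1,\dots,N$ of that component to those of $\psi$;
- $\delta$ vanishes on $\mathbb K$ and on all other derivatives listed in Assumption 2.

For a smooth function $f$ of $s$, let $\delta f$ be the formal series obtained by applying $\delta$ to each coefficient of its Taylor series at $s_0$. This operation obeys the product rule and commutes with differentiation in $s$.

For smooth $g$ and $y$, write the Taylor series of $g(y)$ as $\sum_\alpha g_\alpha(y-y(s_0))^\alpha$. Each coefficient in $s-s_0$ is a finite sum of products, so
$$\delta(g(y))=J_g(y)\,\delta y+\chi(y).\tag{8}$$
Here $\chi(y)=\sum_\alpha(\delta g_\alpha)(y-y(s_0))^\alpha-J_g(y)\,\delta(y(s_0))$ is a formal series in $y-y(s_0)$. If $g$ is a polynomial, then $\chi$ is a polynomial of no higher degree.

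For finite $N$, we read identities between series modulo terms of degree greater than $N$, or of degree at least $N$ after a differentiation. No such identity will be differentiated twice.

Call a family of series, indexed by $(s_0,\psi)$, *negligible* if it has the form
$$\sum_{i=1}^M p_i\,\chi_i(y_i),\tag{9}$$
where the $p_i$ are smooth functions on $U$ and the $y_i$ are blocks that miss $u$. Only the formal series $\chi_i$ may depend on $(s_0,\psi)$. Write $\equiv$ for entrywise equality up to a negligible family.

Negligible families are closed under addition, multiplication by fixed smooth functions, and differentiation. In every application some block misses $u$. Taking $\chi_i$ constant then shows that constant multiples of fixed smooth functions are negligible. Thus the last term of (8) is negligible whenever $y$ misses $u$ or $g$ is a polynomial.

Finally, apply $\delta$ layer by layer to the series $z^j-z^j(s_0)$ given by (1). With $\mathbf e_a$ the $a$th basis vector, we obtain
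$$\delta z^j\equiv0\quad(j\le\ell),\qquad \delta z^{\ell+1}\equiv A^\ell\mathbf e_a\,\psi(z_u).\tag{10}$$
The omitted terms are constants.

**Lemma 3 (Differential elimination).** *Let $p$ be a smooth function and $\mathbf p$ a smooth vector-valued function on $U$. If $p\,\psi(z_u)+\mathbf p\cdot\nabla\psi(z_u)\equiv0$, then $\mathbf p=0$ and $p=0$.*

*Proof.* Write the expression in the form (9), with $M\ge1$. Choose vector fields with $X_iy_i=0$ and $X_iz_u\ne0$.

Suppose that $\mathbf p\ne0$ at some point, or that $\mathbf p$ vanishes identically and $p\ne0$ at some point. We work in a neighborhood where this inequality persists. Choose $\xi$ outside finitely many hyperplanes, so that $\zeta=\xi\cdot z_u$ satisfies $X_i\zeta\ne0$ near the point for every $i$. In the first case, also arrange $\xi\cdot\mathbf p\ne0$.

We construct a differential operator $\mathcal P$ that annihilates $p_i\chi(y_i)$ for every $i$ and every smooth $\chi$. Start with $\mathcal P=X_1$ and treat $i=1,\dots,M$ in turn. By the chain rule,
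$$\mathcal P\big(p_i\chi(y_i)\big)=\sum_\alpha c_\alpha\,(\partial^\alpha\chi)(y_i),$$
a finite sum with smooth coefficients independent of $\chi$.

If some $c_\alpha$ is not identically zero, shrink the open set so that it never vanishes, and replace $\mathcal P$ by $X_i\circ c_\alpha^{-1}\circ\mathcal P$. Since $X_i$ annihilates functions of $y_i$, the new coefficients are $X_i(c_\beta/c_\alpha)$. At least one more of them is identically zero. Repeat until all vanish. Terms annihilated at earlier stages stay annihilated.

The final operator is a product of $m\ge1$ factors of the form $X_i\circ c^{-1}$, with $m$ bounded in terms of $M$ and the block sizes. In all our applications $M$ is bounded in terms of the two architectures. The requirement on $N$ is that it exceed the resulting bound on $m$.

Choose a generic $s_0$ in the final open set. The value at $s_0$ of $\mathcal P$ applied to a series depends only on terms of degree at most $m$. We may therefore truncate the $\chi_i$ to polynomials, and (9) gives the value zero.

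Take $\psi(z_u)=(\zeta-\zeta(s_0))^{m+1}$ in the first case and $\psi(z_u)=(\zeta-\zeta(s_0))^m$ in the second. The expression in the lemma becomes $w\,(\zeta-\zeta(s_0))^m$ with $w(s_0)\ne0$. Applying $\mathcal P$ at $s_0$ gives
$$m!\,w(s_0)\prod(c^{-1}X_i\zeta)(s_0)\ne0,$$
where the product runs over the factors of $\mathcal P$. This is a contradiction. ∎

**Lemma 4 (Perturbation of learned variables).** *Suppose that all learned blocks in layers below $t$ miss $u$. Let each coordinate of $y$ be either an affine function of $\hat z^0,\dots,\hat z^t$, or a smooth function of one learned block in those layers that misses $u$. Composing these functions with the decoder gives a map $G$ with $y=G(\hat s)$. Then*
$$\delta y\equiv J_G\,\delta\hat s.\tag{11}$$
*If also $\delta y\equiv w\,\psi(z_u)$ for a fixed vector $w$, then $w\in\operatorname{Im}J_G$ on a dense open subset of $U$.*

*Proof.* Applying (8) to each term of (3) gives $\delta\hat z^{j+1}\equiv J_{\hat\mu^j}\delta\hat z^j+\hat B^j\delta\hat\epsilon^j$ for $j<t$. Apply (8) once more to the coordinates of $y$. The ordinary chain rule then gives (11).

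Where $J_G$ has locally constant rank as a function of $s$, its left null space is locally spanned by smooth row vectors $\nu$. Each satisfies $(\nu w)\psi(z_u)\equiv0$. Lemma 3 gives $\nu w=0$. ∎

**Proposition 1 (Propagation toward the root).** *Let Assumptions 1, 2 and 4 hold, with $e<\kappa_\ell$. If $\ell+1=L$, put $t=\hat L$. Otherwise, suppose that each block of $z^{\ell+1}$ is determined by a chosen learned block in layers $0,\dots,t$. Then each block of $z^\ell$ is determined by a chosen block or by a learned block in a layer below $t$.*

*Proof.* Suppose that all these learned blocks miss some $u\in\mathcal U^\ell$. Apply Lemma 4 to $y=z^{\ell+1}$, using (10) for every $a$. On a dense open set, $\operatorname{Im}A^\ell\subset\operatorname{Im}J_G$. Since $J_GD\hat s=Dz^{\ell+1}$, also $\operatorname{Im}B^\ell\subset\operatorname{Im}J_G$. Hence
$$\operatorname{rank}J_G\ge n_{\ell+1}+\kappa_\ell.$$

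On the other hand, $\hat s$ determines $x$, and $Dx$ has rank $n$. So $\operatorname{Im}D\hat s$ has codimension $e$ in the code space. On this subspace $J_G$ has rank $n_{\ell+1}$. Thus $\operatorname{rank}J_G\le n_{\ell+1}+e$, contradicting $e<\kappa_\ell$. ∎

**Proposition 2 (Affine rigidity).** *Let Assumptions 1–4 hold, with the learned blocks and dimensions of Theorem 1(c). Suppose that $t_j=j$ for all $j$ and that layer $\ell<L$ is aligned. Then $z^\ell$ determines $\hat z^\ell$. If $\ell\le L-2$, layer $\ell+1$ is aligned.*

*Proof.* Write $A=A^\ell$ and $B=B^\ell$. Perturb an arbitrary block $u$ of layer $\ell$.

**Step 1: The lower learned layers do not move.** Let $\hat s'=(\hat z^0,\hat\epsilon^0,\dots,\hat\epsilon^{\ell-1})\in\mathbb R^{n_\ell}$. By alignment, $z^\ell$ is an affine function of $\hat z^\ell$, so $z^\ell=G(\hat s')$. As $Dz^\ell$ has rank $n_\ell$, the Jacobian $J_G$ is injective. Hence $z^\ell$ locally determines $\hat s'$, and therefore $\hat z^\ell$.

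By (10) and (11), $J_G\delta\hat s'\equiv0$. Multiplying by a smooth left inverse gives $\delta\hat s'\equiv0$. Another use of (11) gives
$$\delta\hat z^j\equiv0\qquad(j\le\ell).\tag{12}$$

**Step 2: No block appears early.** From now on let $\ell\le L-2$. Suppose a block $v$ of layer $\ell+1$ has a copy in a learned layer $j\le\ell$. That copy misses $u$, so (8) and (12) give $\delta z_v\equiv0$. By (10) and Lemma 3, $A_v\mathbf e_a=0$ for every $a$. This contradicts Assumption 3(i).

Since $t_{\ell+1}=\ell+1$, it follows that $\hat z^{\ell+1}_{\mathcal S}=h(z^{\ell+1})$ for a list $\mathcal S$ and a block-wise diffeomorphism $h$.

**Step 3: Removing the innovation.** Let the columns of $Q$ be a basis of the left null space of $\hat B^\ell_{\mathcal S}$, and put $f=Q^\top h$. Then $f$ is a sum of functions $f_v$ of single blocks, and
$$\sum_vf_v(z_v)=Q^\top\hat\mu^\ell_{\mathcal S}(\hat z^\ell).\tag{13}$$
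Apply $\delta$ and use (8), (10) and (12):
$$J_f(z^{\ell+1})A\mathbf e_a\,\psi(z_u)\equiv\sum_{\hat u\text{ a copy of }u}\chi_{\hat u}(\hat z_{\hat u}).$$

A smooth vector field $X$ with $Xz_u=0$ annihilates both $\psi(z_u)$ and the right side. Thus $X(J_fA\mathbf e_a)\,\psi(z_u)\equiv0$, and Lemma 3 gives $X(J_fA)=0$.

This holds for each block $u$ of layer $\ell$. By Lemma 2, the spaces $\ker Dz_u$ for two distinct blocks together span $\mathbb R^n$. Hence $J_f(z^{\ell+1})A$ is constant on $U$.

**Step 4: Vanishing Hessians.** Consider one scalar component of $f$, keeping the same notation. By Step 3, $\sum_vA_v^\top\nabla f_v(z_v)$ is constant. Applying $\delta$ to this identity gives
$$\Big(\sum_vA_v^\top\nabla^2f_v(z_v)A_v\Big)\mathbf e_a\,\psi(z_u)\equiv0.$$
By Lemma 3, applied for every $a$, the matrix in parentheses vanishes. By Assumption 3(i), every Hessian vanishes. Therefore $C=Q^\top J_h(z^{\ell+1})$ is constant.

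**Step 5: Each block is affine.** The right side of (13) is determined by $z^\ell$, so differentiating in $\epsilon^\ell$ gives $CB=0$. Since $J_h$ is invertible, $\operatorname{rank}C=\operatorname{rank}Q\ge d_{\ell+1}-q_\ell$. Hence $\ker C=\operatorname{Im}B$.

By Assumption 3(ii), the columns of $C$ belonging to a block $v$ are independent. They form the constant matrix $Q_v^\top J_{h_v}$. Thus $Q_v^\top$ is injective and $J_{h_v}$ is constant. Each $h_v$ is therefore affine. Together with Step 2, this shows that layer $\ell+1$ is aligned. ∎

## C Proof of Theorem 2

*Proof.* For (a), apply Proposition 1 successively to the transitions $L-1,\dots,\ell$, always with $t=\hat L$. That proposition does not use Assumption 3.

For (b), choose $j\ge\ell$ with $\kappa_j\le e$. The state $z^{j+1}$ lies in $V=\operatorname{Im}[A^j\ \ B^j]$. Take as learned root the coordinates of $z^{j+1}$ in a basis of $V$, each forming its own block. Use one linear transition to produce $z^{j+1}$, followed by the remaining true transitions.

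The code has dimension $\dim V+q_{j+1}+\dots+q_{L-1}=n+\kappa_j$. Pad the root with $e-\kappa_j$ zero coordinates. A smooth local encoder exists because $s\mapsto x$ is an immersion.

By Lemma 2, the true latent blocks above layer $j$ miss every block of $z^\ell$. Moreover, $Dz^{j+1}$ has rank greater than $k$. We can therefore choose the basis so that, at the generic point, no unpadded root coordinate has its gradient in the row space of any $Dz_u$ with $u\in\mathcal U^\ell$. Near that point, no learned block determines a block of $z^\ell$. ∎

## D Proof of Theorem 3

*Proof.* The proof of Theorem 1 uses the inequality on $e$ only to obtain copies and the ordering (7). We establish both directly. Since $e=0$, the matrix $D\hat s$ is invertible.

**Step 1: Every block has a copy.** Suppose that every learned block misses some $u\in\mathcal U^\ell$. Let $T=\partial x/\partial z^{\ell+1}$, with later innovations held fixed. The true blocks above layer $\ell$ miss $u$, so (8) and (10) give $\delta x\equiv TA^\ell\mathbf e_a\psi(z_u)$. Lemma 4 gives $\delta x\equiv Dx\,(D\hat s)^{-1}\delta\hat s$.

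Let $(Dx)^+$ be a smooth left inverse of $Dx$, and put $W=(Dx)^+TA^\ell$. Then
$$\delta\hat s\equiv D\hat s\,W\mathbf e_a\,\psi(z_u).\tag{14}$$

Take logarithms in (6) and apply $\delta$. There are three terms.

- The series $\delta\log\rho$ is constant, by the choice of $\mathbb K$.
- The learned root blocks miss $u$, and a Gaussian log-density is a polynomial. So $\delta(\log\hat\rho(\hat s))\equiv\nabla\log\hat\rho\cdot\delta\hat s$.
- For $\Delta=\det D\hat s$, the series $\delta\log|\Delta|$ and $\delta\Delta/\Delta$ have the same partial derivatives. They therefore differ by a constant.

Jacobi's formula now gives
$$0\equiv\nabla\log\hat\rho\cdot\delta\hat s+\operatorname{tr}\big((D\hat s)^{-1}D(\delta\hat s)\big).$$
Substituting (14), we get, for a fixed smooth function $p$,
$$0\equiv p\,\psi(z_u)+(Dz_u\,W\mathbf e_a)\cdot\nabla\psi(z_u).$$
Lemma 3, applied for every $a$, yields $Dz_uW=0$.

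For $i\le n_\ell$, however,
$$W J_{r^\ell}\,\partial_iz^\ell=(Dx)^+\partial_ix=\mathbf e_i.$$
Hence $\partial_iz_u=0$ for all $i\le n_\ell$, contradicting Lemma 2. So every true block has a copy, and every $t_\ell$ is defined.

**Step 2: The layers are ordered.** Learned latent blocks lie below layer $\hat L$, so $t_{L-1}<t_L$. Suppose that $t_{\ell+1}\le t_\ell=t$ for some $\ell\le L-2$. By the definition of $t_\ell$, some $u\in\mathcal U^\ell$ has no copy below layer $t$.

Let $z^\ell_{-u}$ collect the other blocks of layer $\ell$. Lemma 4 applies to $y=(z^{\ell+1},z^\ell_{-u})$, and $\operatorname{Im}J_G=\operatorname{Im}Dy$ because $D\hat s$ is invertible. By (10), on a dense open set,
$$(A^\ell\mathbf e_a,0)\in\operatorname{Im}Dy\quad\text{for every }a.$$

A tangent direction that fixes $z^\ell_{-u}$ moves $z^{\ell+1}$ within $\operatorname{Im}[A^\ell J_{r_u}\ \ B^\ell]$. Consequently,
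$$\operatorname{rank}[A^\ell\ \ B^\ell]\le k+q_\ell<n_\ell+q_\ell=n_{\ell+1},$$
contradicting $\kappa_\ell\ge0$. This proves (7), and the rest of the proof of Theorem 1 applies unchanged. ∎
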